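# Efficient Doubly Robust Estimation from an Unknown Logging Policy when Only Its Final Average Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments revise their action probabilities (the *logging policy*) as data arrive. Kato (2021) showed that a doubly robust estimator of a mean outcome is asymptotically normal and efficient if the running average of the logging policy converges quickly and a further condition links the policy's fluctuations to the regression error. We construct an estimator with the same limit that needs no such link. It requires convergence of the average only at the final period, provided the limit is lower semicontinuous almost everywhere. The policies may be unknown, deterministic and horizon dependent, and no Donsker condition is imposed.

Let $e_T$ be the regression error, $h_T$ the error in estimating the realized average policy, and $d_T$ the $L^q$ distance from the final average to its limit. We prove that an efficient estimator exists if and only if
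$$\sqrt T\,\big\{e_Th_T+\min(e_Td_T^{q/2},\,d_T^q)\big\}\to0 .$$
Under uniform convergence the minimum disappears, so the average may converge arbitrarily slowly. Semicontinuity can be dropped if the running average also converges. If both are dropped, efficiency can be impossible even with known policies and $d_T=1/T$.

## 1 Introduction

Average treatment effects and policy values are weighted mean outcomes of actions. When the data come from a bandit algorithm or another adaptive experiment, the logging policy depends on earlier observations. The samples are then dependent, and the usual theory of doubly robust (DR) estimation does not apply.

Kato (2021) observed that a suitable DR score has a variance that depends on the logging policies only through their time average. His main theorem gives an efficient normal limit when this average converges, even if the policies are unknown and fluctuate. It has three restrictions.

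1. The running average must stay near its limit throughout the experiment. This excludes many designs planned around a horizon, such as staged rollouts and explore-then-commit designs.
2. The distance to the limit, multiplied by the regression error, must be $o_p(T^{-1/2})$.
3. The fluctuations of the policy must be asymptotically orthogonal to the regression errors, which is hard to verify.

Zhang and van der Laan (2025) avoid these restrictions, but they assume that the average policy is known and that both the policies and the regressions lie in Donsker-type classes.

We propose a *time-changed DR* (TCDR) estimator. It gives each action–covariate pair its own clock, the estimated cumulative probability of selecting that pair. The regression at the pair is frozen once its clock has started, and later residuals are weighted by a fixed function of the clock. The total weight is then a Riemann sum, whose value hardly depends on when the selections occurred.

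We prove that this estimator is efficient under the condition in the abstract, which removes restrictions 1 and 3 and weakens restriction 2. We also prove that no estimator can work under a weaker rate condition.

**Organization of this paper.** Section 2 gives the setting and Section 3 reviews earlier results. Section 4 defines the estimator and states the limit theorem (Theorem 1) and its converse (Theorem 2). Section 5 gives examples, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data-Generating Process

There are $K$ actions and a standard Borel covariate space $\mathcal X$. The units $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. from a fixed law, and $X_t\sim P$.

For each horizon $T$ there is an experiment with histories $\Omega_0\subset\dots\subset\Omega_T$, and the units after period $t$ are independent of $\Omega_t$. At period $t$ an $\Omega_{t-1}$-measurable policy $\pi_t$ is chosen. Given $\Omega_{t-1}$ and the current unit, $A_t$ is drawn from $\pi_t(\cdot\mid X_t)$. We observe $Z_t=(A_t,X_t)$ and $Y_t=Y_t(A_t)$.

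The policies may take the values $0$ and $1$. They may also depend on $T$, which we suppress in the notation. The *running average* is $\bar\pi_t=t^{-1}\sum_{s\le t}\pi_s$, and $\bar\pi_T$ is the *final average*.

### 2.2 Parameter of Interest

Let $f^*(a,x)$ and $v^*(a,x)$ be the mean and variance of $Y_t(a)$ given $X_t=x$. For a known evaluation weight $\pi^{\rm e}$, the target is
$$R=\int F\,dP,\qquad F(x)=\sum_a\pi^{\rm e}(a\mid x)f^*(a,x).$$

**Notation.** We treat all these objects as functions of $z=(a,x)$ on $\mathcal Z=\{\pi^{\rm e}\neq0\}$. Let $\mu$ be counting measure times $P$, restricted to $\mathcal Z$, and let $\|\cdot\|_q$ be the $L^q(\mu)$ norm. The nuisance estimates $\hat f_t$ of $f^*$ and $\hat g_t$ of $\bar\pi_t$ are $\Omega_t$-measurable, and all random functions are jointly measurable. The *exposure* and its estimate are
$$\Gamma_t=\frac1T\sum_{s\le t}\pi_s=\frac tT\bar\pi_t,\qquad \hat\Gamma_t=\frac tT\hat g_t .$$

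Fix nested finite partitions $\mathcal P_k$ of $\mathcal X$, with $|\mathcal P_k|\le k$, that together generate its $\sigma$-field. The *cells* of $\mathcal Z$ are the sets $(\{a\}\times I)\cap\mathcal Z$ with $I\in\mathcal P_k$. Constants $C$ do not depend on $T$.

## 3 Preliminaries of Mean Outcome Estimation

### 3.1 Estimation from Independent Samples

For i.i.d. data logged by a policy $b$, the efficiency bound is
$$\Psi(b)=\int\frac{(\pi^{\rm e})^2v^*}{b}\,d\mu+\operatorname{Var}F(X_1).$$
Cross-fitted DR estimators attain it when both nuisance estimates are consistent and the product of their errors is $o_p(T^{-1/2})$ (Chernozhukov et al., 2018).

### 3.2 Estimation from Dependent Samples

If the average policy tends to $\bar\alpha$, the corresponding bound is $\Psi(\bar\alpha)$ (Zhang and van der Laan, 2025; see also Li and Simchi-Levi, 2026). We call $\widehat R_T$ *efficient* if $\sqrt T(\widehat R_T-R)\xrightarrow{d}\mathcal N(0,\Psi(\bar\alpha))$.

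The adaptive DR (ADR) estimator of Kato, Yasui and McAlinn (2020) is
$$\frac1T\sum_{t=1}^T\Big\{\frac{\pi^{\rm e}(Z_t)\{Y_t-\hat f_{t-1}(Z_t)\}}{\hat g_{t-1}(Z_t)}+\sum_a\pi^{\rm e}(a\mid X_t)\hat f_{t-1}(a,X_t)\Big\}.$$
Theorem 1 of Kato (2021) concerns a single infinite experiment. It states that the ADR estimator is efficient under boundedness, consistency and, for each action,
$$\big(\|\bar\pi_t-\bar\alpha\|_2+\|\hat g_{t-1}-\bar\alpha\|_2\big)\,\|\hat f_{t-1}-f^*\|_2=o_p(t^{-1/2}),\tag{K1}$$
$$\frac1T\sum_{t=1}^T\int\pi^{\rm e}\Big(\frac{\pi_t}{\bar\pi_t}-1\Big)(f^*-\hat f_{t-1})\,dP=o_p(T^{-1/2}).\tag{K2}$$
His modified estimator avoids (K2) by freezing the regression after $o(\sqrt T)$ periods, at the price of stronger rate conditions.

### 3.3 Conditions for Asymptotic Normality

**Proposition 1** (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). *Let $(D_{T,t})_{t\le T}$ be a uniformly bounded martingale difference array. If $T^{-1}\sum_t\mathbb E[D_{T,t}^2\mid\Omega_{t-1}]$ converges in probability to a constant $\sigma^2$, then $T^{-1/2}\sum_tD_{T,t}\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

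### 3.4 Related Work

Methods that divide by the known policy of each period need that policy to be positive (Hadad et al., 2021; Bibaut et al., 2021; Cook et al., 2023; Leiner et al., 2026). Division by the average policy comes from evaluation with several loggers (Agarwal et al., 2017; Kallus et al., 2021). It has been extended to finitely many batches (Li and Owen, 2024) and to adaptive mixtures of finitely many known loggers (Biswas and Zhu, 2026).

The closest result is that of Zhang and van der Laan (2025). Their estimator is efficient under convergence of the average design with no rate. It uses the true average policy, and both the regression class and the policy class must have finite sup-norm entropy integrals. Shen et al. (2026) need no propensities in linear outcome models, but their remainder contains a product of stabilization and regression errors, as in (K1).

Several of our ingredients have precedents. Spending a fixed total of predictable weight resembles the stick-breaking weights of Hadad et al. (2021) and sampling to a fixed information level (Lai and Siegmund, 1983). Our freezing rule localizes that of Kato (2021).

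The lower bounds use the black-box framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), in which the product of nuisance errors is known to be unavoidable for i.i.d. data. Part (i) of Theorem 2 adapts that fact, using mixtures as in Robins et al. (2009) and superposed scales as in Ritov and Bickel (1990). Parts (ii) and (iii) concern an obstruction caused by adaptivity.

## 4 TCDR Estimator when the Final Average Logging Policy Converges

Fix an overlap constant $c\in(0,1)$. We require
$$0\le\hat g_t\le1,\qquad \hat\Gamma_t\ge c-1+t/T.\tag{1}$$
The second inequality holds if $\hat g_t\ge c$. The true exposure satisfies it whenever $\bar\pi_T\ge c$.

The estimator has tuning constants $\kappa\in(0,1/6]$ and $\tau>0$. We take $T\ge4/(c\kappa)$ and use the partition $\mathcal P_k$ with $k=\lfloor1/\kappa\rfloor$.

**Local freezing.** Let $\ell=\lceil c\kappa T/4\rceil$, and let $\mathcal T$ be the set of multiples of $\ell$ in $\{1,\dots,T\}$. Put
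$$m(z)=\min\{t\in\mathcal T:\hat\Gamma_t(z)\ge c\kappa/2\},\qquad\tilde f(z)=\hat f_{m(z)}(z).$$
Since $\ell\le c\kappa T/2$, condition (1) gives $m(z)\le t_*:=\lfloor(1-c/2)T\rfloor$.

**Weights.** Let $\chi$ be the trapezoidal probability density
$$\chi(u)=\frac1{1-3\kappa}\min\Big\{1,\frac{(u-\kappa)_+}{\kappa},\frac{(1-\kappa-u)_+}{\kappa}\Big\}.$$
For a *budget* $b:\mathcal Z\to[c,1]$, define
$$w_t^b(z)=\frac{\mathbf 1\{t>m(z)\}}{b(z)}\,\chi\Big(\frac{\hat\Gamma_{t-1}(z)}{b(z)}\Big),\qquad U_t(b)=\pi^{\rm e}(Z_t)\,w_t^b(Z_t)\{Y_t-\tilde f(Z_t)\}.$$

**Plug-in term.** Let $\tilde F(x)=\sum_a\pi^{\rm e}(a\mid x)\tilde f(a,x)$. Let $\mathbb P_T$ and $\mathbb P_*$ be the empirical measures of $(X_t)_{t\le T}$ and $(X_t)_{t_*<t\le T}$. On each $I\in\mathcal P_k$, set $\check F=\mathbb P_*(\tilde F\mathbf 1_I)/\mathbb P_*(I)$, with $0/0=0$.

**Budget.** We use one of two rules.

* *Rule (a).* Let $n=\lceil\kappa^3T\rceil$. For each cell $E$, put
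$$\hat\psi_E(\beta)=\frac1n\sum_{t>T-n}\sum_a\mathbf 1_E(a,X_t)\big(\beta-\hat\Gamma_{T-n}(a,X_t)\big)_+ .$$
On $E$, let $\hat b$ be the largest $\beta\in[c,1]$ with $\hat\psi_E(\beta)\le\tau$, or $c$ if there is none.
* *Rule (b).* Let $\hat b=\max(c,\hat g_\ell)$.

The TCDR estimator and its variance estimator are
$$\widehat R_T=\mathbb P_T\check F+\frac1T\sum_{t=1}^TU_t(\hat b),\qquad\widehat\Psi=\frac1T\sum_{t=1}^TU_t(\hat b)^2+\mathbb P_*\tilde F^2-(\mathbb P_*\tilde F)^2 .$$

### 4.1 Convergence of the Final Average Logging Policy

Let $q\in[1,\infty]$, and let $e_T,h_T,d_T\ge0$ tend to zero. Put $p_T=d_T^q$ if $q<\infty$, and $p_T=0$ if $q=\infty$.

**Assumption 1.** The outcomes, $\pi^{\rm e}$ and the $\hat f_t$ are uniformly bounded, and (1) holds.

**Assumption 2.** The nuisance estimates satisfy
$$\max_{t\le T}\mathbb E\|\hat\Gamma_t\,(\hat f_t-f^*)\|_2=O(e_T),\qquad\max_{t\le T}\mathbb E\|\hat\Gamma_t-\Gamma_t\|_2=O(h_T).$$

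Thus $\hat f_t$ need not be accurate where the estimated exposure is zero. Also, $\hat g_t$ is compared with the realized average, so $h_T$ can be much smaller than $d_T$.

**Assumption 3.** There is a nonrandom $\bar\alpha:\mathcal Z\to[c,1]$ with $\mathbb E\|\bar\pi_T-\bar\alpha\|_q=O(d_T)$.

**Assumption 4.** At least one of the following holds.

* (a) $\underline\alpha_k\to\bar\alpha$ $\mu$-a.e., where $\underline\alpha_k$ is the essential infimum of $\bar\alpha$ on each cell of level $k$.
* (b) $\max_{t\le T}(t/T)\,\mathbb E\|\bar\pi_t-\bar\alpha\|_q=O(d_T)$.

Part (a) restricts only the limit. It holds if $\mathcal X$ is a Euclidean set, the cells shrink to points, and each $\bar\alpha(a\mid\cdot)$ is lower semicontinuous at $P$-almost every point. Part (b) is the running convergence used by Kato (2021), and it allows any measurable limit.

Our rate condition is
$$\sqrt T\,\big\{e_Th_T+\min(e_T\sqrt{p_T},\,p_T)\big\}\to0.\tag{$\star$}$$
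Let $\Lambda$ be the left side of $(\star)$ plus $e_T+h_T+d_T+T^{-1/2}$. For large $T$, we set
$$\kappa=\frac1{\log(1/\Lambda)},\qquad\tau=\frac{h_T^2+p_T+1/T}{\sqrt\Lambda}.\tag{2}$$

**Remark 1** (Comparison with Kato, 2021). In a single infinite experiment with $c\le\hat g_t\le1$, suppose that
$$\mathbb E\|\hat f_t-f^*\|_2=O(e_t),\qquad \mathbb E\|\bar\pi_t-\bar\alpha\|_2+\mathbb E\|\hat g_t-\bar\alpha\|_2=O(d_t),$$
where $te_t$ and $td_t$ are nondecreasing. Then Assumptions 2, 3 and 4(b) hold with $q=2$ and $h_T=d_T$. The rate form of (K1), $\sqrt Te_Td_T\to0$, implies $(\star)$. Condition (K2) is not needed.

### 4.2 Asymptotic Normality of the TCDR Estimator

Define the oracle estimator
$$\ddot R_T=\mathbb P_TF+\frac1T\sum_{t=1}^TU_t^*,\qquad U_t^*=\frac{\pi^{\rm e}(Z_t)\{Y_t-f^*(Z_t)\}}{\bar\alpha(Z_t)}.$$

**Theorem 1.** *Suppose Assumptions 1–4 and $(\star)$ hold. Use the tuning (2), with rule (a) under Assumption 4(a) or rule (b) under Assumption 4(b). Then $\widehat R_T=\ddot R_T+o_p(T^{-1/2})$,*
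$$\sqrt T(\widehat R_T-R)\xrightarrow{d}\mathcal N\big(0,\Psi(\bar\alpha)\big),\qquad\text{and}\qquad\widehat\Psi\xrightarrow{p}\Psi(\bar\alpha).$$

To prove the theorem, put $r=f^*-\tilde f$ and decompose
$$\widehat R_T-R=(\mathbb P_T\check F-P\tilde F)+M(\hat b)+B(\hat b),\tag{3}$$
where
$$M(b)=\frac1T\sum_t\Big\{U_t(b)-\int\pi_t\pi^{\rm e}w_t^b\,r\,d\mu\Big\},\qquad B(b)=\int\pi^{\rm e}r\,\Big(\frac1T\sum_t\pi_tw_t^b-1\Big)d\mu .$$

We write $\tilde O_p(u_T)$ for a term that is $O_p(\kappa^{-L}u_T)$ for some fixed $L$. By (2), $\kappa^{-L}\Lambda^\epsilon\to0$ for all $L$ and all $\epsilon>0$. Define the clock error
$$\Delta=\frac1T+\frac1T\sum_{t=1}^T|\hat\Gamma_t-\Gamma_t|+\sum_{t\in\mathcal T}|\hat\Gamma_t-\Gamma_t| .$$
We have $|\mathcal T|\le4/(c\kappa)$ and $|r|\le\frac2{c\kappa}\sum_{t\in\mathcal T}\hat\Gamma_t|\hat f_t-f^*|$. Assumption 2 therefore gives
$$\mathbb E\|r\|_2\le Ce_T/\kappa^2,\qquad\mathbb E\|\Delta\|_2\le C(h_T/\kappa+1/T).\tag{4}$$

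The four lemmas below hold in the setting of Theorem 1. The first is a pathwise bound that takes the place of (K2).

**Lemma 1.** *For every budget $b$, however it depends on the data, and for $i\in\{1,2\}$, we have at every $z$*
$$\Big|\frac{b^{i-1}}T\sum_t\pi_t(w_t^b)^i-\int\chi^i(u)\,du\Big|\le C\Big\{\frac\Delta\kappa+\big((1-\kappa)b-\bar\pi_T\big)_+\Big\}.$$

*Proof.* Fix $z$ and let $u_t=\Gamma_t/b$, so that $0\le u_t-u_{t-1}\le1/(cT)$. The first term inside the absolute value equals
$$\sum_{t>m}(u_t-u_{t-1})\,\chi^i(\hat\Gamma_{t-1}/b).$$
The function $\chi^i$ is bounded by $4$, is $8/\kappa$-Lipschitz, and vanishes outside $[\kappa,1-\kappa]$. For $u\in[u_{t-1},u_t]$,
$$|u-\hat\Gamma_{t-1}/b|\le\big(1/T+|\hat\Gamma_{t-1}-\Gamma_{t-1}|\big)/c .$$
The sum therefore differs from $\int_{u_m}^{u_T}\chi^i$ by at most $8\Delta/(c^2\kappa)$.

The omitted part of $\int\chi^i$ is at most $4(u_m-\kappa)_++4(1-\kappa-u_T)_+$. Either $m=\ell$ or $\hat\Gamma_{m-\ell}<c\kappa/2$. In both cases $\Gamma_m\le\Gamma_{m-\ell}+c\kappa/2\le c\kappa+\Delta$, so $(u_m-\kappa)_+\le\Delta/c$. Finally, $u_T=\bar\pi_T/b$. ∎

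Rule (a) uses the end of the experiment, so its weights are not predictable. The next lemma shows that its budget is nearly nonrandom.

**Lemma 2.** *There is a budget $b^\circ$, which is nonrandom and constant on cells under rule (a) and equals $\hat b$ under rule (b), such that*
$$\Pr\big(\sup_z|\hat b-b^\circ|\le4\kappa^3\big)\to1,\qquad\|b^\circ-\bar\alpha\|_1\xrightarrow{p}0,\qquad\mu\{\bar\pi_T<(1-\kappa)\hat b\}=\tilde O_p(\tau).$$

**Lemma 3.** $\mathbb P_T\check F-P\tilde F=\mathbb P_TF-R+o_p(T^{-1/2})$.

**Lemma 4.** *$M(\hat b)=T^{-1}\sum_tU_t^*+o_p(T^{-1/2})$, and $T^{-1}\sum_t\{U_t(\hat b)-U_t^*\}^2\xrightarrow{p}0$.*

These lemmas are proved in Appendices A–C.

*Proof of Theorem 1.* Let $S=\{\bar\pi_T<(1-\kappa)\hat b\}$ and $\phi(u)=\min(e_T\sqrt u,u)$. Lemma 1, the Cauchy–Schwarz inequality and the boundedness of $r$ give
$$|B(\hat b)|\le C\|r\|_2\|\Delta\|_2/\kappa+C\min\{\|r\|_2\,\mu(S)^{1/2},\,\mu(S)\}.$$
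By (4) and Lemma 2, this is $\tilde O_p(e_Th_T+1/T+\phi(\tau))$. Since $\phi$ is concave with $\phi(0)=0$,
$$\phi(\tau)\le\Lambda^{-1/2}\{e_Th_T+\phi(p_T)+1/T\}\le\sqrt{\Lambda/T}.$$
Hence $B(\hat b)=o_p(T^{-1/2})$. Now (3) and Lemmas 3 and 4 give $\widehat R_T=\ddot R_T+o_p(T^{-1/2})$.

The oracle is treated as in Lemma 2 of Kato (2021). The terms $U_t^*+F(X_t)-R$ are bounded martingale differences, and $\mathbb E[U_t^*\mid\Omega_{t-1},X_t]=0$. Their average conditional variance is
$$\int\frac{(\pi^{\rm e})^2v^*\,\bar\pi_T}{\bar\alpha^2}\,d\mu+\operatorname{Var}F(X_1)\xrightarrow{p}\Psi(\bar\alpha).$$
Proposition 1 gives the normal limit.

By orthogonality of bounded martingale differences, $T^{-1}\sum_t(U_t^*)^2\xrightarrow{p}\int(\pi^{\rm e})^2v^*/\bar\alpha\,d\mu$. Lemma 4 transfers this limit to $T^{-1}\sum_tU_t(\hat b)^2$. Since $\tilde F$ is $\Omega_{t_*}$-measurable, (4) gives $\mathbb P_*(\tilde F-F)^2\xrightarrow{p}0$. The remaining part of $\widehat\Psi$ therefore tends to $\operatorname{Var}F(X_1)$. ∎

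### 4.3 Necessity of the Conditions

An *instance* consists of a fixed law for the units and, for each $T$, a design and nuisance estimates. An *estimator* is any measurable function of the $T$ observations and the functions $(\hat f_t,\hat g_t)_{t\le T}$. It may depend on $c$, $q$ and the rate sequences. When $\hat g_t=\bar\pi_t$ for all $t$, it knows every realized policy.

We say that an estimator *has variance at most $s^2$* on a class if, on each instance in the class, its error multiplied by $\sqrt T$ has a centered normal limit with variance at most $s^2$. The convergence need not be uniform.

For the lower bounds, take $K=2$, $\pi^{\rm e}(1\mid x)=1$ and $\pi^{\rm e}(2\mid x)=0$. Let $X_t$ be uniform on $[0,1]$, with dyadic partitions, and let $Y_t(1)\in\{-1,1\}$ and $Y_t(2)=0$. In this model $\Psi(b)\le\int_0^1 dx/b(x)$ for $b\le1$.

**Theorem 2.** *Let $c<1/2$, and consider instances of this model that satisfy Assumptions 1–3.*

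*(i) Suppose $\limsup\sqrt Te_Th_T>0$. For any $s<\infty$, no estimator has variance at most $s^2$ on the instances that satisfy both parts of Assumption 4 and have $\pi_t=\bar\alpha$.*

*(ii) Suppose $\limsup\sqrt T\min(e_T\sqrt{p_T},p_T)>0$. For any $s^2<1/c$, no estimator has variance at most $s^2$ on the instances that satisfy both parts of Assumption 4 and have $\hat g_t=\bar\pi_t\ge c$ and $\bar\alpha\equiv1/2$. On these instances $\Psi(\bar\alpha)\le2$.*

*(iii) Suppose $q<\infty$, $d_T=1/T$ and $\limsup\sqrt Te_T=\infty$. Without Assumption 4, no estimator is efficient on all instances with $\hat g_t=\bar\pi_t\ge c$.*

The proof is in Appendix D. In (ii) and (iii), the design stops sampling a small scattered set partway through the experiment. Later observations say nothing about outcomes on that set, and the log does not reveal which earlier observations fell in it.

**Corollary 1.** *In this model with $c<1/2$, there is an estimator that is efficient on every instance satisfying Assumptions 1–3 and 4(a) if and only if $(\star)$ holds. The same is true with 4(b) in place of 4(a).*

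*Proof.* Theorem 1 gives sufficiency. If $(\star)$ fails, part (i) or (ii) of Theorem 2 applies. An efficient estimator would have variance at most $1/c$ on the class in (i), and at most $2<1/c$ on the class in (ii). ∎

## 5 Examples

### 5.1 A Fluctuating Logging Policy

Condition (K2) cannot simply be deleted for the ADR estimator. Suppose there are no covariates, the target is the mean of action 1, and $A_t=1$ exactly when $t$ is odd. Take $\hat g_t=1/2$ and $\hat f_{t-1}=f^*+(-1)^tt^{-1/4}$.

Then (K1) holds, but the ADR estimator exceeds $\ddot R_T$ by $T^{-1}\sum_tt^{-1/4}\asymp T^{-1/4}$. Theorem 1 applies with $e_T=T^{-1/4}$ and $h_T=d_T=1/T$, so the TCDR estimator is efficient with the same nuisance estimates.

### 5.2 A Horizon-Dependent Logging Policy

Let $X_t$ be uniform on $[0,1]$, and assign action 1 exactly when $t/T>1/4+X_t/2$. Every policy in this rollout is deterministic, and $\bar\pi_t(1\mid x)=0$ for $t\le T/4$. Yet $\bar\pi_T(1\mid x)\to3/4-x/2$ uniformly, so Assumptions 3 and 4(a) hold with $q=\infty$. They continue to hold if outcomes steer the rollout, as long as the final average converges uniformly to a continuous positive limit.

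### 5.3 Nuisance Estimation by Pooled Least Squares

Let $\mathcal F$ and $\mathcal G$ be nonrandom finite classes of functions on $\mathcal Z$. Suppose $\mathcal F$ is uniformly bounded and $\mathcal G$ takes values in $[0,1]$. Let $\hat f_t\in\mathcal F$ and $\hat g_t\in\mathcal G$ minimize, respectively,
$$\sum_{s\le t}\mathbf 1_{\mathcal Z}(Z_s)\{Y_s-f(Z_s)\}^2,\qquad\sum_{s\le t}\sum_a\mathbf 1_{\mathcal Z}(a,X_s)\big(\mathbf 1\{A_s=a\}-g(a,X_s)\big)^2 .$$

**Proposition 2.** *For bounded outcomes, every design and every $t\le T$,*
$$\mathbb E\int\Gamma_t(\hat f_t-f^*)^2d\mu\le C\Big\{\min_{f\in\mathcal F}\|f-f^*\|_2^2+\frac{\log|\mathcal F|}T\Big\},$$
$$\mathbb E\|\hat\Gamma_t-\Gamma_t\|_2^2\le C\Big\{\mathbb E\min_{g\in\mathcal G}\|g-\bar\pi_t\|_2^2+\frac{\log|\mathcal G|}T\Big\}.$$

The proof is a standard argument, given in Appendix E. Suppose $\bar\pi_T\ge c$, so that enforcing (1) can only reduce the error of $\hat\Gamma_t$. Since
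$$\|\hat\Gamma_t(\hat f_t-f^*)\|_2\le\|\Gamma_t^{1/2}(\hat f_t-f^*)\|_2+C\|\hat\Gamma_t-\Gamma_t\|_2,$$
the proposition supplies both rates in Assumption 2.

*Known policies.* Here $h_T=0$. Taking for $\mathcal F$ the first $T$ terms of a bounded sequence whose $L^2(\mu)$ closure contains all possible regressions gives some $e_T\to0$ for every $f^*$. Uniform convergence of $\bar\pi_T$ and Assumption 4(a) then suffice, with no entropy condition on the policies or on $f^*$.

*Unknown policies.* On $[0,1]^D$, suppose $f^*$ and all $\bar\pi_t$ lie in Hölder balls of orders $\beta$ and $\gamma$. Sup-norm $\epsilon$-nets of these balls have log-cardinalities $O(\epsilon^{-D/\beta})$ and $O(\epsilon^{-D/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives
$$h_T=T^{-\gamma/(2\gamma+D)},\qquad e_T=T^{-\beta/(2\beta+D)}+h_T .$$
A Hölder ball is compact in $L^\infty(\mu)$, so $\|\bar\pi_T-\bar\alpha\|_1\xrightarrow{p}0$ implies Assumptions 3 and 4(a) with $q=\infty$ and dyadic partitions. Condition $(\star)$ holds if $\gamma>D/2$ and $4\beta\gamma>D^2$. This allows non-Donsker regression classes and arbitrarily slow convergence of the final average.

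## 6 Discussion

**The variance in Theorem 2(ii) is attainable.** Suppose only Assumptions 1 and 2 and $\sqrt Te_Th_T\to0$. Use the budget $b\equiv c$, and put $d_T=0$ in (2). Since $\hat\Gamma_T\ge c$, the last term in Lemma 1 is at most $|\hat\Gamma_T-\Gamma_T|$, so $B(c)=o_p(T^{-1/2})$. By (4), replacing $\tilde f$ with $f^*$ changes the martingale average $M(c)$ by $o_p(T^{-1/2})$.

Lemma 3 does not use Assumptions 3 and 4. Together with Lemma 1 for $i=2$ and Proposition 1, it gives the limit $\mathcal N(0,\Psi(c))$. Hence, on the class in Theorem 2(ii), the best worst-case variance is exactly $1/c$ when $(\star)$ fails. Convergence that is too slow then offers no worst-case gain over the overlap bound alone.

**Form of the assumptions.** Two of our conditions are stated more strongly than in Kato (2021). First, rates hold in mean, with deterministic bounds common to all actions. Some such strengthening is needed to average errors over time, because rates in probability need not pass to Cesàro means (Bibaut et al., 2020). Second, we impose a lower bound $c$ on the support of $\pi^{\rm e}$, whereas he bounds the ratios $\pi^{\rm e}/\bar\alpha$ and $\pi^{\rm e}/\hat g_t$. His conditions give such a bound for average treatment effects and deterministic evaluation policies.

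**Open points.** The tuning (2) uses upper bounds on $e_T$, $h_T$ and $d_T$, and we do not prove adaptation to unknown rates. Theorem 2 concerns estimators that see the realized policies or their estimates. It does not cover an analyst who can rerun the logging algorithm on other histories, or who exploits further structure in $f^*$.

## 7 Conclusion

Efficient estimation from an unknown adaptive logging policy does not require the running average to stabilize, nor any orthogonality between policy fluctuations and regression errors. Convergence of the final average to a limit satisfying Assumption 4(a) is enough under $(\star)$, and that rate condition is also necessary.

## Appendix A Proof of Lemma 2

We use the following consequence of Markov's inequality. If $\mathbb E\|u\|_q=O(d_T)$ and $\xi$ is a positive constant times a power of $\kappa$, then $\mu\{|u|>\xi\}=\tilde O_p(p_T)$. For $q=\infty$ this means that the set is null with probability tending to one. Likewise, $\mathbb E\|u\|_2=O(h_T)$ gives $\mu\{|u|>\xi\}=\tilde O_p(h_T^2)$.

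**Step 1: Rule (b).** Since $\bar\alpha\ge c$,
$$|\hat b-\bar\alpha|\le\frac T\ell\Big\{|\hat\Gamma_\ell-\Gamma_\ell|+\frac\ell T|\bar\pi_\ell-\bar\alpha|\Big\},\qquad \frac T\ell\le\frac4{c\kappa}.$$
Assumptions 2 and 4(b) give $\mathbb E\|b^\circ-\bar\alpha\|_1\to0$ and
$$\mu\{b^\circ-\bar\alpha>c\kappa/3\}=\tilde O_p(\tau).\tag{5}$$

**Step 2: The population budget for rule (a).** Put $\psi_E(\beta)=\int_E(\beta-\bar\alpha)_+d\mu$. This function is convex and nondecreasing, and it vanishes on $[0,c]$. Let $\beta_E$ be the largest $\beta\in[c,1]$ with $\psi_E(\beta)\le\tau$, and set $b^\circ=\beta_E$ on $E$.

Then $\|(b^\circ-\bar\alpha)_+\|_1\le Kk\tau$, which gives (5). This bound tends to zero because $\tau\le\sqrt\Lambda$ for large $T$. Also $b^\circ\ge\underline\alpha_k$ a.e., so Assumption 4(a) gives $\|(\bar\alpha-b^\circ)_+\|_1\to0$.

**Step 3: Comparison of $\hat b$ with $b^\circ$ under rule (a).** Let $\rho=\kappa^3$ and $\mathcal D=\{|\hat\Gamma_{T-n}-\bar\alpha|>3\rho\}$. For large $T$ we have $|\Gamma_{T-n}-\bar\pi_T|\le n/T\le2\rho$. Hence
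$$\mathcal D\subset\{|\hat\Gamma_{T-n}-\Gamma_{T-n}|>\rho/2\}\cup\{|\bar\pi_T-\bar\alpha|>\rho/2\},$$
and $\mu(\mathcal D)=\tilde O_p(h_T^2+p_T)=\tilde O_p(\tau\sqrt\Lambda)$. The $\Omega_{T-n}$-measurable event $\{\mu(\mathcal D)\le\rho\tau/2\}$ thus has probability tending to one. We work on this event.

Let $\bar\psi_E(\beta)=\mathbb E[\hat\psi_E(\beta)\mid\Omega_{T-n}]=\int_E(\beta-\hat\Gamma_{T-n})_+d\mu$. For $\beta\le1$,
$$\psi_E(\beta-3\rho)-\rho\tau/2\le\bar\psi_E(\beta)\le\psi_E(\beta+3\rho)+\rho\tau/2 .$$
Convexity and $\psi_E(0)=0$ give $\psi_E(\beta_E-\rho)\le(1-\rho)\tau$. If $\beta_E<1$, then $\psi_E(\beta_E)=\tau$, and convexity also gives $\psi_E(\beta_E+\rho)\ge(1+\rho)\tau$. Therefore
$$\bar\psi_E(\beta_E-4\rho)\le(1-\rho/2)\tau,\qquad\bar\psi_E(\beta_E+4\rho)\ge(1+\rho/2)\tau,$$
where the second inequality is asserted, and needed, only if $\beta_E+4\rho\le1$.

Given $\Omega_{T-n}$, the variable $\hat\psi_E(\beta)$ is a mean of $n$ i.i.d. variables in $[0,1]$, so its variance is at most $\bar\psi_E(\beta)/n$. At either of the two points above, Chebyshev's inequality bounds the probability that $\hat\psi_E$ falls on the other side of $\tau$ by
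$$\frac{\bar\psi_E}{n(\bar\psi_E-\tau)^2}\le\frac6{n\rho^2\tau}\le\frac{6\sqrt\Lambda}{\rho^3}.$$
A union bound over at most $2Kk$ events and the monotonicity of $\hat\psi_E$ give $\Pr(\sup|\hat b-b^\circ|\le4\rho)\to1$.

**Step 4: The last assertion.** Under either rule, if $\sup|\hat b-b^\circ|\le4\kappa^3\le c\kappa/3$, then
$$\{\bar\pi_T<(1-\kappa)\hat b\}\subset\{b^\circ-\bar\alpha>c\kappa/3\}\cup\{\bar\alpha-\bar\pi_T>c\kappa/3\}.$$
By (5) and Assumption 3, this set has measure $\tilde O_p(\tau)$. ∎

## Appendix B Proof of Lemma 3

Let $F_k$ be the conditional expectation of $F$ given $\mathcal P_k$. Since $\mathbb P_*\check F=\mathbb P_*\tilde F$, the quantity $\mathbb P_T\check F-P\tilde F-(\mathbb P_TF-R)$ equals
$$(\mathbb P_*-P)(\tilde F-F)+(\mathbb P_T-\mathbb P_*)(F_k-F)+(\mathbb P_T-\mathbb P_*)(\check F-F_k).$$

The measure $\mathbb P_*$ uses at least $cT/2$ covariates, all independent of $\tilde F$. The first term is thus $O_p(\|r\|_2/\sqrt T)=o_p(T^{-1/2})$. The second term is $o_p(T^{-1/2})$ because $F_k$ is nonrandom and tends to $F$ in $L^2(P)$, by martingale convergence.

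By the Cauchy–Schwarz inequality, the square of the third term is at most
$$P(\check F-F_k)^2\sum_{I:P(I)>0}\frac{\{\mathbb P_T(I)-\mathbb P_*(I)\}^2}{P(I)} .$$
The sum has expectation at most $Ck/T$. For the first factor, we use boundedness and the identity $\mathbb P_*|\check F-F_k|=\sum_I|\mathbb P_*\{\mathbf 1_I(\tilde F-F_k)\}|$ to obtain
$$P(\check F-F_k)^2\le C\Big[\sum_I|P(I)-\mathbb P_*(I)|+\mathbb P_*|\tilde F-F|+\sum_I|\mathbb P_*\{\mathbf 1_I(F-F_k)\}|\Big].$$
This is $\tilde O_p(e_T+T^{-1/2})$. The third term is therefore $\tilde O_p(\sqrt{\Lambda/T})=o_p(T^{-1/2})$. ∎

## Appendix C Proof of Lemma 4

**Step 1: The budget $b^\circ$.** Write $w_t=w_t^{b^\circ}$. The functions $\mathbf 1\{m<t\}$ and $\tilde f\,\mathbf 1\{m<t\}$ are $\Omega_{t-1}$-measurable. Moreover, $b^\circ$ is $\Omega_\ell$-measurable and $m\ge\ell$. Hence $w_t$ and $w_t\tilde f$ are predictable, and
$$\mathbb E[U_t(b^\circ)\mid\Omega_{t-1}]=\int\pi_t\pi^{\rm e}w_t\,r\,d\mu .$$

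We have $1\le\int\chi^2\le1/(1-3\kappa)$ and $\|b^\circ-\bar\pi_T\|_1\xrightarrow{p}0$. By (4) and Lemmas 1 and 2, $T^{-1}\sum_t\pi_tw_t\to1$ and $T^{-1}\sum_t\pi_tw_t^2\to1/\bar\alpha$ in $L^1(\mu)$, in probability. Expanding the square gives
$$Q:=\int\frac1T\sum_t\pi_t\Big(w_t-\frac1{\bar\alpha}\Big)^2d\mu\xrightarrow{p}\int\Big(\frac1{\bar\alpha}-\frac2{\bar\alpha}+\frac1{\bar\alpha}\Big)d\mu=0 .$$
Since $w_t\le2/c$, and $Q$ and $r$ are bounded,
$$\frac1T\sum_t\mathbb E\{U_t(b^\circ)-U_t^*\}^2\le C\big(\mathbb EQ+\mathbb E\|r\|_2^2\big)\to0 .$$
By martingale orthogonality, the left side also bounds $T\,\mathbb E\{M(b^\circ)-T^{-1}\sum_tU_t^*\}^2$. This proves both claims for $b^\circ$, and hence for rule (b).

**Step 2: Replacing $b^\circ$ with $\hat b$ under rule (a).** For a constant $\beta\in[c,1]$, let $M_E(\beta)$ be $M$ computed with the weights $w_t^\beta\mathbf 1_E$. For a budget that is constant on cells, $M$ is the sum of these terms.

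The map $\beta\mapsto w_t^\beta(z)$ is continuous and piecewise smooth, with one-sided derivatives bounded by $C/\kappa$. By Fubini's theorem,
$$M_E(\beta)-M_E(\beta_E)=\int_{\beta_E}^\beta\dot M_E(u)\,du,$$
where $\dot M_E(u)$ uses the right derivatives of the weights. For fixed $u$, it is an average of martingale differences bounded by $C/\kappa$, so $\mathbb E|\dot M_E(u)|\le C/(\kappa\sqrt T)$. Taking suprema over $\beta\in[c,1]$, we get
$$\mathbb E\sum_E\sup_{|\beta-\beta_E|\le4\kappa^3}|M_E(\beta)-M_E(\beta_E)|\le Kk\cdot8\kappa^3\cdot\frac C{\kappa\sqrt T}=O\Big(\frac\kappa{\sqrt T}\Big).$$
By Lemma 2, $M(\hat b)-M(b^\circ)=o_p(T^{-1/2})$. With probability tending to one we also have $\max_t|U_t(\hat b)-U_t(b^\circ)|\le C\kappa^2$, which gives the second claim. ∎

## Appendix D Proof of Theorem 2

We choose horizons $T_j\uparrow\infty$ and powers of two $N_j\ge jT_j^2$. Split the binary expansion of $x$ into consecutive blocks $x_j\in\{1,\dots,N_j\}$. Under $P$ these blocks are independent and uniform.

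Instances are indexed by $\omega=(\theta_j,\xi_j)_{j\ge1}$. Here $\theta_j$ is a fair bit, $\xi_j$ is a random function on $\{1,\dots,N_j\}$, and all components are independent. Let $\omega_{-j}$ omit $(\theta_j,\xi_j)$, and let $f_{-j}$ be $f^*$ with $\theta_j$ set to zero. In each construction $f_{-j}$ is determined by $\omega_{-j}$ and does not depend on $x_j$.

At horizon $T_j$ we supply $\hat f_t=f_{-j}$. At all other horizons both nuisance estimates are exact. We abbreviate $e_{T_j}$ and $h_{T_j}$ to $e_j$ and $h_j$.

**Lemma 5.** *Suppose $\sqrt{T_j}\int(f^*-f_{-j})\,dP\ge H>0$ whenever $\theta_j=1$. Suppose that, given $\theta_j=\theta$, the joint law of $\omega_{-j}$ and the estimator's inputs at horizon $T_j$ is within $o(1)$ in total variation of a law $Q_{j\theta}$, and that $\limsup_j\mathrm{KL}(Q_{j1}\|Q_{j0})\le J$. If an estimator has variance at most $s^2>0$ on all these instances, then $H^2\le2s^2J$.*

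*Proof.* For that estimator, let $W_j=\sqrt{T_j}(\widehat R_{T_j}-\int f_{-j}\,dP)$ and $V_j=\sqrt{T_j}(\widehat R_{T_j}-R)$. Then $W_j=V_j$ if $\theta_j=0$, and $W_j\ge V_j+H$ if $\theta_j=1$. For $\lambda,L>0$, put $\varphi(w)=\lambda\max\{-L,\min(w,L)\}$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(Q_{j1}\|Q_{j0})\ge\mathbb E_{Q_{j1}}\varphi(W_j)-\log\mathbb E_{Q_{j0}}e^{\varphi(W_j)} .$$
Since $\varphi$ is bounded, replacing $Q_{j\theta}$ with the true conditional laws changes the right side by $o(1)$.

For each $\omega$, the law of $V_j$ tends to a centered normal law with variance at most $s^2$. The law of $\omega$ given $\theta_j$ has density at most $2$ with respect to its marginal law. Dominated convergence therefore gives, with $G$ standard normal,
$$J\ge\inf_{0\le\sigma\le s}\mathbb E\varphi(H+\sigma G)-\log\sup_{0\le\sigma\le s}\mathbb Ee^{\varphi(\sigma G)} .$$
Letting $L\to\infty$ yields $J\ge\lambda H-\lambda^2s^2/2$. Take $\lambda=H/s^2$. ∎

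**Step 1: Part (i).** Choose $H>0$ and $T_j$ such that $\sqrt{T_j}e_jh_j\ge2H$ and $\sum_je_j\le1/2$. Thin the sequence until $h_j<1$ and $\frac12\prod_j(1\pm h_j)\in[c,1]$ for every choice of signs and every subset of factors. Take $N_j\ge j/h_j^2$.

Let $\xi_j$ consist of independent fair signs, conditioned on their mean being at most $h_j/2$. By Chebyshev's inequality, this event has probability tending to one. Set
$$\pi_t(1\mid x)=\bar\alpha(x)=\frac12\prod_j\{1+h_j\xi_j(x_j)\},\qquad f^*(x)=\sum_j\theta_je_j\{h_j-\xi_j(x_j)\}.$$
At horizon $T_j$, supply $\hat g_t=\bar\alpha_{-j}$, the same product without its $j$th factor.

The nuisance errors are at most $2e_j$ and $h_j$. The function $\bar\alpha$ is a uniform limit of dyadic step functions, so Assumptions 1–3 and both parts of Assumption 4 hold. If $\theta_j=1$, then $\int(f^*-f_{-j})\,dP\ge e_jh_j/2\ge H/\sqrt{T_j}$.

Define $Q_{j\theta}$ by removing the conditioning on $\xi_j$ and conditioning the covariates to have distinct $j$th blocks. This costs $o(1)$ in total variation. Given $\omega_{-j}$ and the covariates, different observations now involve independent signs. For a fair sign $\xi$ and $y=\pm1$, the probability that $A_t=1$ and $Y_t=y$ is
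$$\mathbb E_\xi\Big[\bar\alpha_{-j}(1+h_j\xi)\,\frac{1+y\{f_{-j}+\theta e_j(h_j-\xi)\}}2\Big]=\bar\alpha_{-j}\,\frac{1+yf_{-j}}2 .$$
This does not depend on $\theta$. Thus $J=0$, and Lemma 5 gives a contradiction.

**Step 2: Outcomes for parts (ii) and (iii).** Fix $\zeta\in(0,1/2)$. Choose $H_0>0$, horizons $T_j$ and numbers $p_j>0$ with
$$\sum_jp_j\le\zeta/2,\qquad\min(e_j\sqrt{p_j},\,p_j)\ge H_0/\sqrt{T_j}.$$
In (ii), take $p_j=p_{T_j}$ along a subsequence. In (iii), take $p_j=\zeta2^{-j-1}$ and choose $T_j$ using $\limsup\sqrt Te_T=\infty$.

Let $\xi_j$ consist of independent Bernoulli$(p_j)$ variables, conditioned on their mean lying in $[(1-\zeta)p_j,2p_j]$. Take $N_j\ge T_j^{q+1}$, and large enough that this event has probability at least $1-2^{-j}$. Put
$$a_j=\frac{\zeta H_0}{p_j\sqrt{T_j}}\le\zeta,\qquad f^*(x)=\sup_j\theta_ja_j\xi_j(x_j).$$
Then
$$f^*-f_{-j}=\theta_j\,\xi_j(x_j)\,(a_j-f_{-j})_+,\qquad\|f^*-f_{-j}\|_2\le a_j\sqrt{2p_j}\le e_j .$$
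Since $P(f_{-j}\ne0)\le\zeta$, the separation condition of Lemma 5 holds with $H=(1-\zeta)^2\zeta H_0$.

**Step 3: Designs for parts (ii) and (iii).** At horizon $T$, action 1 has probability $1/2$ during the first $\lceil2cT\rceil$ periods, which we call *early*. Afterwards it has probability zero on a *stop set* and $1/2$ elsewhere. Thus $\bar\pi_t\ge c$ for all $t$, and we supply $\hat g_t=\bar\pi_t$.

Let $S_j=\{x:\xi_j(x_j)=1\}$. At horizon $T_j$, let $\mathcal V_j$ be the set of $j$th blocks of the early covariates, and put $S_j'=S_j\cap\{x_j\notin\mathcal V_j\}$.

* For (ii), the stop set is $S_j'$ at horizon $T_j$ and is empty at other horizons. With $\bar\alpha\equiv1/2$, we have $\|\bar\pi_t-\bar\alpha\|_q\le\frac12(2p_j)^{1/q}\le d_{T_j}$ for all $t\le T_j$. Assumptions 1–3 and both parts of Assumption 4 hold.
* For (iii), the stop set is $S_j'\cup\bigcup_{i\ne j}S_i$ at horizon $T_j$ and $\bigcup_iS_i$ at other horizons. Let $\bar\alpha=c$ on $\bigcup_iS_i$ and $\bar\alpha=1/2$ elsewhere. Then $|\bar\pi_T-\bar\alpha|\le1/T$, except at horizon $T_j$ on a set of measure at most $T_j/N_j\le T_j^{-q}$. Hence $\|\bar\pi_T-\bar\alpha\|_q\le2/T$, and Assumptions 1–3 hold. Moreover, $\Psi(\bar\alpha)\le2+\zeta/c$.

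**Step 4: The divergence.** Define $Q_{j\theta}$ as in Step 1. Condition on $\omega_{-j}$, the covariates, the values of $\xi_j$ outside $\mathcal V_j$, and the actions. The joint law of these variables does not depend on $\theta$, and they determine all the supplied functions.

If a late observation has $A_t=1$, then $X_t\notin S_j'$. Its $j$th block is not in $\mathcal V_j$, so $X_t\notin S_j$. Its outcome therefore has mean $f_{-j}(X_t)$ under both values of $\theta$.

The values of $\xi_j$ on $\mathcal V_j$ remain independent Bernoulli$(p_j)$ variables. The outcomes are therefore conditionally independent, and an early outcome with $A_t=1$ has mean
$$f_{-j}(X_t)+\theta p_j\{a_j-f_{-j}(X_t)\}_+\in[0,\zeta].$$
For two laws on $\{-1,1\}$ with means $u,u'\in[0,\zeta]$, the divergence is at most $(u-u')^2/\{2(1-\zeta^2)\}$, because its second derivative in $u$ is $1/(1-u^2)$. The expected number of early observations with $A_t=1$ is $\lceil2cT_j\rceil/2$. We may thus take
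$$J=\frac{c\,\zeta^2H_0^2}{2(1-\zeta^2)} .$$
Lemma 5 gives $s^2\ge(1-\zeta)^4(1-\zeta^2)/c$. Letting $\zeta\downarrow0$ proves (ii). For small $\zeta$ this lower bound exceeds $2+\zeta/c$, which proves (iii). ∎

## Appendix E Proof of Proposition 2

Write $\mathbb E_{s-1}$ for expectation given $\Omega_{s-1}$. Consider $N$ adapted sequences $(D_s)$ with $|D_s|\le L$, and let $0<\lambda\le1/(2L)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the exponential of $\lambda$ times each sum below has mean at most one. Jensen's inequality then gives
$$\mathbb E\max\sum_{s\le t}\big(\mathbb E_{s-1}D_s-D_s-\lambda\,\mathbb E_{s-1}D_s^2\big)\le\frac{\log N}\lambda,\tag{6}$$
where the maximum is over the $N$ sequences.

For $f\in\mathcal F$, let $D_s$ be the loss of $f$ at period $s$ minus that of $f^*$. Then
$$\sum_{s\le t}\mathbb E_{s-1}D_s=T\int\Gamma_t(f-f^*)^2d\mu,\qquad\mathbb E_{s-1}D_s^2\le C\,\mathbb E_{s-1}D_s .$$
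Apply (6) at $f=\hat f_t$ with a constant $\lambda\le1/(2C)$. The empirical excess loss of $\hat f_t$ is at most that of any fixed $f$, whose expectation is at most $T\|f-f^*\|_2^2$. This proves the first bound.

For $(g,g')\in\mathcal G^2$, let $D_s$ be the loss of $g$ at period $s$ minus that of $g'$. Then
$$\sum_{s\le t}\mathbb E_{s-1}D_s=t\big(\|g-\bar\pi_t\|_2^2-\|g'-\bar\pi_t\|_2^2\big),$$
$$\mathbb E_{s-1}D_s^2\le C\|g-g'\|_2^2\le2C\big(\|g-\bar\pi_t\|_2^2+\|g'-\bar\pi_t\|_2^2\big).$$
Take $g=\hat g_t$, and let $g'$ be the element of $\mathcal G$ nearest to $\bar\pi_t$. Then $\sum_sD_s\le0$. With a constant $\lambda\le1/(4C)$, inequality (6) gives
$$\mathbb E\|\hat g_t-\bar\pi_t\|_2^2\le3\,\mathbb E\min_{g\in\mathcal G}\|g-\bar\pi_t\|_2^2+\frac{4\log|\mathcal G|}{\lambda t}.$$
Multiplying by $(t/T)^2$ proves the second bound. ∎
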